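# Risk Bounds for Quantum Reservoirs beyond Parameter Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Known bounds on the Rademacher complexity of a class of quantum reservoirs grow like the square root of the number of reservoir parameters. We determine the optimal exponent. Suppose that the reservoir maps contract at rate $r$ in the Schatten-2 norm, are boundedly non-unital, and depend on the input through $q$ fixed functions. Then the exponent is $\max(0,\frac12-s)$, where $s=2\log(1/r)/\log q$. In particular, the class of *all* such reservoirs, on any number of qubits, has complexity of order $k^{-1/2}$ on $k$ samples if $r<q^{-1/4}$, and of order $k^{-s}$ if $r>q^{-1/4}$. For contraction in a general norm the optimal $s$ is halved, and Lipschitz dependence on the input already gives a positive $s$. We deduce risk bounds for partial trace and random reinitialisation reservoirs without the earlier exponential factors in the number of qubits.

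## 1. Introduction

A quantum reservoir processes a time series by feeding it to a dissipative quantum system and passing a few expectation values to a classical readout (Fujii and Nakajima, 2017; Chen and Nurdin, 2019; Chen et al., 2020). Dissipation makes the system forget its initial state and its distant inputs. When the dynamics is selected from the data together with the readout, the generalisation error must be controlled uniformly over a class of reservoirs. The usual tool is the Rademacher complexity $\mathcal R_k$ of that class.

Chmielewski, Amini and Mikael (2025), cited below as CAM, carried this out in the framework of Gonon et al. (2020). For $r$-contractive reservoirs on $n$ qubits with parameters in $\Theta$, and readouts with parameters in $\Omega$, their general theorem gives

$$\mathcal R_k\lesssim \frac{\sqrt{\dim\Theta}+\sqrt{\dim\Omega}}{\sqrt k}\,\max\Big(\frac{\bar L_hL_\Theta D_\Theta}{1-r},\,L_\Omega D_\Omega\Big).$$

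Here the $L$'s are Lipschitz constants and the $D$'s are diameters. Even for a linear readout, $\bar L_h=n2^{n/2}$.

Senge (2026, Section 10.30.52) reports that the Lipschitz constants need only enter logarithmically. For the partial trace reservoir with linear readout, bias at most $C_{\max}$ and parameter range $\Delta$, this yields

$$O\Big((C_{\max}+n)\,n\sqrt{\big(n+\log\tfrac1{1-r}+\log(1+\Delta)\big)/k}\Big).$$

This is the best earlier bound that we know. It still counts parameters, since $\sqrt{\dim\Theta}\asymp n$ for this class. Counting remains exponential for the random reinitialisation reservoir, where $\dim\Theta=4^n$, and for reservoirs driven by an arbitrary unitary.

In this paper we show that $\sqrt{\dim\Theta}$ is not the right dependence. Theorem 2 lowers the exponent from $\frac12$ to $\max(0,\frac12-s)$, and it remains valid when there is no parametrisation at all. Theorem 3 shows that this bound is attained up to a constant factor whenever $s\ne\frac12$. Theorem 4 gives a positive $s$ for arbitrary Lipschitz input encodings.

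The idea is to expand the output into the contributions of successive lags. Since quantum channels are linear, the contribution of lag $t$ lies in a fixed function space of dimension at most $q^t$, whatever the size of the reservoir. If the contraction holds in a Hilbert norm, this contribution is an inner product of two vectors, each of which sees only half of the inputs. Its effective dimension then drops to $q^{t/2}$.

The closest parameter-free result is the bound of Gonon et al. (2020, Proposition 13) for classical state-affine systems. In our notation it requires $r<1/q$, where we need $r<q^{-1/4}$. Several of our tools have precedents:

- Splitting a word into a prefix and a suffix was used for weighted automata by Balle and Mohri (2016).
- Lemma A.1 extends the max-norm bound of Srebro and Shraibman (2005), using the Gaussian averaging familiar from Grothendieck's inequality.
- Theorem 4 uses a sparse-grid expansion (Smolyak, 1963).
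- Proposition 7(c) is in the spirit of the $H_2$ bounds of Rácz et al. (2024).

Section 2 fixes the framework and Section 3 states the general bounds. Section 4 treats readouts, and Section 5 the two reservoir families studied by CAM. Section 6 derives the risk bounds. The longer proofs are in the appendices.

## 2. Framework

### 2.1 General definitions

**Norms.** Let $\mathcal B_0$ be the space of traceless Hermitian matrices on $n$ qubits, and let $\|\cdot\|_p$ be the Schatten norms. We put $\|X\|_\chi=2^{n/2}\|X\|_2$, so that $\|X\|_1\le\|X\|_\chi$. Unital channels do not increase $\|\cdot\|_\chi$. Neither do partial traces, if each space carries its own normalisation. The letter $C$ denotes universal constants.

**Reservoir maps.** Inputs lie in a compact set $D_v\subset\mathbb R^{p_v}$. A reservoir map $T$ is a family $(T_v)_{v\in D_v}$ of completely positive trace preserving linear maps. For a history $\mathbf v=(\dots,v_{-1},v_0)$ we write

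$$T_{[t]}(\mathbf v)=T_{v_0}T_{v_{-1}}\cdots T_{v_{-t+1}},\qquad T_{[0]}=\mathrm{id}.$$

All our maps have the echo state property: $T_{[t]}(\mathbf v)\rho$ tends to a limit $H^T(\mathbf v)$ that is the same for every state $\rho$. Telescoping gives

$$H^T(\mathbf v)-H^{T'}(\mathbf v')=\sum_{t\ge0}T_{[t]}(\mathbf v)\big(T_{v_{-t}}-T'_{v'_{-t}}\big)H^{T'}(\dots,v'_{-t-2},v'_{-t-1}).\tag{1}$$

**Features.** A feature is a function $f(\mathbf v)=\operatorname{tr}[O\,H^T(\mathbf v)]$, where $O$ is Hermitian and $\|O\|_\infty\le1$. A class $\mathcal F$ is any set of pairs $(T,O)$, identified with their features. The number of qubits may vary within $\mathcal F$.

**Input and output processes.** We take $V_t=G^v(\dots,\xi^v_{t-1},\xi^v_t)\in D_v$ and $Y_t=G^y(\dots,\xi^y_{t-1},\xi^y_t)\in\mathbb R$, with i.i.d. innovations $(\xi_t^v,\xi_t^y)$. Of the conditions $A^{IO}$ in CAM we use only the following consequence. For some $L_{IO}$, $M_\xi$ and $\zeta\in(0,1)$, for $I=v,y$, and for all bounded sequences $\mathbf u,\mathbf u'$,

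$$\|\xi^I_t\|_2\le M_\xi,\qquad \|G^I(\mathbf u)-G^I(\mathbf u')\|_2\le L_{IO}\sum_{i\ge0}\zeta^i\|u_{-i}-u'_{-i}\|_2.\tag{2}$$

### 2.2 Empirical risk and Rademacher complexity

The loss is $\ell(\hat y,y)=\varphi(\hat y-y)$, where $\varphi$ is $L_\ell$-Lipschitz. The risk and the empirical risk of a functional $H$ are

$$R(H)=\mathbb E\,\ell(H(\mathbf V),Y_0),\qquad \hat R_m(H)=\frac1m\sum_{t=-m+1}^{0}\ell\big(H(\dots,v_*,v_*,V_{-m+1},\dots,V_t),Y_t\big).$$

Here $v_*\in D_v$ is a fixed padding value. With independent uniform signs $\varepsilon_j$, we set

$$\mathcal R_k(\mathcal H)=\sup_{\mathbf v^1,\dots,\mathbf v^k}\ \frac1k\,\mathbb E\sup_{H\in\mathcal H}\Big|\sum_{j=1}^k\varepsilon_jH(\mathbf v^j)\Big|.$$

CAM average over independent copies of $\mathbf V$ instead of taking the outer supremum. Our upper bounds therefore apply to their quantity. The lower bound of Theorem 3 is proved for the averaged version.

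## 3. A general class of quantum reservoirs and the order of its Rademacher complexity

### 3.1 Hypotheses

The constants in the following conditions are common to all members of $\mathcal F$.

**(B1) Contraction.** There are $r\in(0,1)$ and $\kappa\ge0$ such that each $T$ admits a state $\pi$ and a norm $\|\cdot\|_T\ge\|\cdot\|_1$ on $\mathcal B_0$ with

$$\|T_vX\|_T\le r\|X\|_T,\qquad \|b_v\|_T\le\kappa,\quad\text{where } b_v=T_v\pi-\pi,$$

for all $v\in D_v$ and $X\in\mathcal B_0$. We attach an index $\nu$ to this condition. The value $\nu=1$ is always allowed, and $\nu=2$ is allowed if all these norms come from inner products.

**(B2) Lipschitz inputs.** We have $\|(T_v-T_{v'})X\|_T\le L\|v-v'\|_2\|X\|_T$ on $\mathcal B_0$, and $\|b_v-b_{v'}\|_T\le L\|v-v'\|_2$.

**(B3) Encoding dimension $q\ge2$.** There are fixed real functions $\phi_1,\dots,\phi_q$ on $D_v$ such that every $T$ has the form $T_v=\sum_a\phi_a(v)T^{(a)}$, for some linear maps $T^{(a)}$.

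**(B4) Parametrisation.** For some $d\ge1$ and $\Lambda\ge e$, and every $\epsilon\in(0,1]$, the class $\mathcal F$ is covered by at most $(\Lambda/\epsilon)^d$ balls of radius $\epsilon$ in the supremum norm.

Condition (B4) is optional. We put

$$N_k=\min\{k,\ d\log(\Lambda d)\}\ \text{ if (B4) is assumed},\qquad N_k=k\ \text{ otherwise}.$$

CAM assume that $(v,\rho,\theta)\mapsto T^\theta_v\rho$ is Lipschitz for the Schatten-2 norm, with constants $L_R$, $r<1$ and $L_\Theta$ in the three arguments, and that $\Theta$ has finite diameter $D_\Theta$. These are their conditions $A^T$ and $A^\Theta$.

**Lemma 1.**

(a) *Under $A^T$ and $A^\Theta$, with $M$ fixed observables, (B1), (B2) and (B4) hold with $\nu=2$, $\pi=I/2^n$ and*

$$\kappa=\sup_{\theta,v}\|T^\theta_v\pi-\pi\|_\chi\le2^{n/2},\quad L\le2^{n/2}L_R,\quad d=\dim\Theta,\quad \Lambda=eM\Big(1+\frac{2^{n/2+1}L_\Theta D_\Theta}{1-r}\Big).$$

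(b) *Suppose that $\|T_{[t_{\rm mix}]}(\mathbf v)X\|_1\le\frac12\|X\|_1$ for all $T$, $\mathbf v$ and $X\in\mathcal B_0$. Then (B1) holds with $\nu=1$, $r=2^{-1/t_{\rm mix}}$ and $\kappa=4$.*

*Proof.* (a) Take the norm $\|\cdot\|_\chi$. Every element of $\mathcal B_0$ is a multiple of a difference of states, which gives the contraction. Every state satisfies $\|\rho-\pi\|_2\le1$, which bounds $\kappa$. The spectral decomposition of a Hermitian $X$ gives $\|(T_v-T_{v'})X\|_2\le L_R\|v-v'\|_2\|X\|_1$, and (B2) follows. By (1), features are $2^{n/2}L_\Theta/(1-r)$-Lipschitz in $\theta$. Since $\Theta$ has a $\delta$-net of size at most $(1+2D_\Theta/\delta)^d$, we obtain (B4).

(b) The norm $\|X\|_T=\sup_{t\ge0,\mathbf v}r^{-t}\|T_{[t]}(\mathbf v)X\|_1$ lies between $\|X\|_1$ and $2\|X\|_1$, and each $T_v$ contracts it by $r$. ∎

The constants $\kappa$ and $q$ describe the input port of the reservoir and need not grow with its size. If the only non-unital operation in a step is the preparation of $a$ fresh qubits, then $\|T_v\pi\|_\chi\le2^{a/2}$, so $\kappa\le2^{a/2}$ in part (a). If the input enters only through a prescribed state of those qubits, then $q\le4^a$. Both families in CAM are affine in a scalar input and have $q=2$.

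### 3.2 Upper and lower bounds

For $N\ge1$ define

$$\psi_s(N)=\begin{cases}1,&s>\frac12,\\ \log(eN),&s=\frac12,\\ N^{1/2-s},&s<\frac12.\end{cases}$$

**Theorem 2.** *Let $\mathcal F$ satisfy (B1) and (B3), and put $s=\nu\log(1/r)/\log q$. For every $k\ge1$,*

$$\mathcal R_k(\mathcal F)\le\frac C{\sqrt k}\Big(1+\kappa\sum_{t\ge1}r^{t-1}\sqrt{\min\{q^{\lceil t/\nu\rceil},N_k\}}\Big)\le C_{r,q}\,(1+\kappa)\,\frac{\psi_s(N_k)}{\sqrt k},$$

*where $C_{r,q}$ depends only on $r$ and $q$. For $\nu=1$, condition (B1) may be replaced by the requirement that $|f(\mathbf v)-f(\mathbf v')|\le\kappa r^t$ whenever $f\in\mathcal F$ and $\mathbf v,\mathbf v'$ share their last $t\ge0$ entries.*

See Appendix A for the proof. Parameter counting with logarithmic Lipschitz constants gives $C\sqrt{d\log\Lambda/k}$. For fixed $r$, $q$ and $\kappa$, Theorem 2 improves on this by a power of $d\log\Lambda$, for every $r<1$. When $r<q^{-1/(2\nu)}$, the parametrisation disappears from the bound. For an affine scalar input and Schatten-2 contraction, this means $r<2^{-1/4}\approx0.84$.

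**Theorem 3.** *Fix $q\ge2$, $r\in(0,1)$ and $\nu\in\{1,2\}$, and let $s$ be as above. There is $c_{r,q}>0$ with the following property. For all $k,d\ge1$ and $\Lambda\ge e$, there are a class satisfying (B1)–(B4) with $\kappa=2$ and $L=\sqrt q$, and an input process satisfying (2), whose averaged Rademacher complexity is at least*

$$c_{r,q}\,\frac{N_k^{\max(0,1/2-s)}}{\sqrt k}.$$

*For $\nu=2$, the class satisfies $A^T$ and $A^\Theta$ with $\dim\Theta\le N_k$ and $L_\Theta D_\Theta\le4\sqrt2$, and its observable is $\sigma_Z$ on one qubit.*

See Appendix B. Thus Theorem 2 has the optimal order in $k$, $d$ and $\Lambda$ jointly when $s\ne\frac12$. The factor of two between the exponents for $\nu=1$ and $\nu=2$ is also real.

The next result drops (B3). By Lemma 1, it applies to every class of reservoir maps admitted by CAM.

**Theorem 4.** *Let $\mathcal F$ satisfy (B1) and (B2), and put*

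$$s_0=\frac{\log\big(2/(1+r)\big)}{2p_v\log\big(4+36L\operatorname{diam}(D_v)/(1-r)\big)}.$$

*Then*

$$\mathcal R_k(\mathcal F)\le\frac{C(1+\kappa)}{1-r}\,\frac{N_k^{1/2-s_0}}{\sqrt k}.$$

See Appendix C.

## 4. Bounds for specific readout functions

We use the vector contraction inequality of Maurer (2016). If $g$ is $L_g$-Lipschitz for the Euclidean norm, then for any family of tuples $(f_1,\dots,f_M)$ and independent signs $\varepsilon_{ji}$,

$$\mathbb E\sup\sum_j\varepsilon_j\,g\big(f_1(\mathbf v^j),\dots,f_M(\mathbf v^j)\big)\le\sqrt2L_g\,\mathbb E\sup\sum_{j,i}\varepsilon_{ji}f_i(\mathbf v^j).\tag{3}$$

### 4.1 Polynomial readouts

Let $\mathcal H^{\rm poly}$ consist of the functions $c_0+\sum_\mu w_\mu P_\mu$, where $|c_0|\le C_{\max}$, $\sum_\mu|w_\mu|\le W$, and each $P_\mu$ is a product of at most $R_{\max}$ members of $\mathcal F$. This covers the three readouts of CAM:

| Readout | Degree | $W$ |
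|---|---|---|
| Linear | $1$ | $n$ |
| Polynomial | $R_{\max}$ | $\binom{n+R_{\max}}{R_{\max}}-1$ |
| Spatial multiplexing | $\ell_{\max}$ | $(n+1)^{\ell_{\max}}$ |

The factors of a product may come from different reservoirs.

**Proposition 5.** *We have*

$$\mathcal R_k(\mathcal H^{\rm poly})\le\frac{C_{\max}}{\sqrt k}+\sqrt2\,WR_{\max}^{3/2}\Big(\mathcal R_k(\mathcal F)+\frac1{\sqrt k}\Big).$$

*Proof.* Let $\mathcal F'=\mathcal F\cup(-\mathcal F)\cup\{\pm1\}$, so that $\mathcal R_k(\mathcal F')\le\mathcal R_k(\mathcal F)+k^{-1/2}$. The products of $R_{\max}$ members of $\mathcal F'$ form a symmetric class. Multiplication is $\sqrt{R_{\max}}$-Lipschitz on $[-1,1]^{R_{\max}}$, so (3) bounds the complexity of this class by $\sqrt2R_{\max}^{3/2}\mathcal R_k(\mathcal F')$. Each $\sum_\mu w_\mu P_\mu$ lies in $W$ times its convex hull, and the bias contributes at most $C_{\max}/\sqrt k$. ∎

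### 4.2 General Lipschitz readouts

**Proposition 6.** *Let $\mathcal H$ consist of functions $g_\omega(f_1,\dots,f_M)$ with $f_i\in\mathcal F$, where $\omega$ ranges over a set $\Omega\subset\mathbb R^{\dim\Omega}$ of diameter $D_\Omega$. Suppose that $|g_\omega|\le B$, and that $g_\omega(x)$ is $L_g$-Lipschitz in $x$ and $L_\Omega$-Lipschitz in $\omega$. Then*

$$\mathcal R_k(\mathcal H)\le\sqrt2L_gM\,\mathcal R_k(\mathcal F)+CB\sqrt{\frac{\dim\Omega\,\log(e+L_\Omega D_\Omega\sqrt k/B)}k}.$$

*Proof.* At a cost of $B/\sqrt k$, replace $\Omega$ by a net $\Omega_0$ of size at most $(1+2L_\Omega D_\Omega\sqrt k/B)^{\dim\Omega}$. For each $\omega\in\Omega_0$ and each sign, consider the supremum of $\pm\sum_j\varepsilon_jg_\omega(f_1(\mathbf v^j),\dots,f_M(\mathbf v^j))$ over the tuples. By (3), its mean is at most $\sqrt2L_gMk\mathcal R_k(\mathcal F)$. By bounded differences, it is sub-Gaussian with variance proxy $kB^2$. Taking the maximum of these variables adds at most $B\sqrt{2k\log(2|\Omega_0|)}$ to the mean. ∎

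Any readout of CAM has this form with the Pauli strings as observables, although the bound is useful mainly for moderate $M$.

## 5. Two specialised subclasses of quantum reservoirs

In this section $D_v\subset[0,1]$ is an interval of positive length.

### 5.1 Partial trace reservoir

Put $u=2v-1$, $\bar u=\max_{v\in D_v}|u|$ and $\sigma_v=(I+u\sigma_Z)/2$. The partial trace reservoir (PTR) is

$$T_vX=\mathcal D_\eta^{\otimes n}\big(\operatorname{tr}_0[U(X\otimes\sigma_v)U^\dagger]\big),\qquad \mathcal D_\eta X=\eta X+(1-\eta)\operatorname{tr}[X]\,I/2,$$

where $\operatorname{tr}_0$ discards the ancilla. CAM consider the noiseless XY case, in which $\eta=1$ and $U=e^{-i\mathsf H}$ with

$$\mathsf H=\sum_{0\le i<j\le n}J^{ij}\big(\sigma_X^{(i)}\sigma_X^{(j)}+\sigma_Y^{(i)}\sigma_Y^{(j)}\big)+\gamma\sum_{i=0}^n\sigma_Z^{(i)}.$$

The lemma in their Section 5.1 asserts a Schatten-2 contraction constant independent of $n$. Its proof uses $v^2+(1-v)^2$ for $\|\sigma_v\|_2$, where the square root is needed. Part (a) below shows that the assertion itself fails for large $n$. Parts (b)–(d) give three replacements.

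**Proposition 7.**

(a) *If a noiseless XY map is an $r$-contraction on $\mathcal B_0$ in the Schatten-2 norm, then $1-r\le\bar u/\sqrt{(1+\bar u^2)^n-1}$.*

(b) *Consider noiseless XY maps with $(J,\gamma)$ in a cube of side $\Delta$ and a common $t_{\rm mix}$ as in Lemma 1(b), with the observables $\sigma_Z^{(i)}$. Then*

$$\mathcal R_k(\mathcal F)\le Cn\sqrt{\log\big(2n(1+\Delta)t_{\rm mix}\big)/k}.$$

(c) *Suppose that $r:=\eta\sqrt{1+\bar u^2}<1$. Then every PTR map is an $r$-contraction in the Schatten-2 norm. The class of all $n$, all unitaries $U$ and all observables satisfies*

$$\mathcal R_k(\mathcal F)\le\frac1{(1-r)\sqrt k}.$$

(d) *For every $\eta\in(0,1)$, the same class satisfies $\mathcal R_k(\mathcal F)\le C_\eta\psi_s(k)/\sqrt k$ for some $s=s(\eta)>0$.*

See Appendix D. A Schatten-2 contraction has $t_{\rm mix}=O(n/(1-r))$, because $\|T_{[t]}X\|_1\le2^{n/2}r^t\|X\|_1$. Hence (b) and Proposition 5 imply the PTR bound quoted in the introduction, from a weaker hypothesis.

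### 5.2 Random reinitialisation reservoir

The random reinitialisation reservoir (RRR) is

$$T_vX=(1-\alpha)S_vX+\alpha\operatorname{tr}[X]\,\sigma,\qquad S_v=vT^{(0)}+(1-v)T^{(1)}.$$

Its parameters are $\alpha\in[\alpha_{\min},1)$, with $\alpha_{\min}>0$, and an arbitrary state $\sigma$. CAM take $D_v\subset[0,\frac12]$ and fix channels $T^{(0)},T^{(1)}$ with Schatten-2 contraction constants $r_0\ge r_1$ such that $r_0+r_1<1$.

**Proposition 8.** *For this class, with the observables $\sigma_Z^{(i)}$, we have $\mathcal R_k(\mathcal F)\le\sqrt{20n/k}$.*

See Appendix E. For a linear readout with bounded bias, this replaces the order $n2^{3n/2}/\sqrt k$ in CAM by $n^{3/2}/\sqrt k$.

Theorem 2 also allows $n$ and both channels to be arbitrary and learned. In the trace norm we have $\nu=1$, $q=2$, $\kappa=2$ and $r=1-\alpha_{\min}$. This much larger class still has complexity $O(k^{-1/2})$ if $\alpha_{\min}>1-2^{-1/2}$.

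## 6. Generalisation bounds

In the risk bounds of CAM, the factor $2^{n/2}$ also occurs outside the Rademacher term. We therefore redo the blocking argument of Gonon et al. (2020) in terms of the sensitivity of the output to the inputs:

$$|H(\mathbf v)-H(\mathbf v')|\le\lambda\sum_{i\ge0}\zeta^i\|v_{-i}-v'_{-i}\|_2.\tag{4}$$

We enlarge $\zeta$ so that $\zeta\ge r$. Under (B1) we have $\|H^T(\mathbf v)-\pi\|_T\le\kappa/(1-r)$. By (1) and (B2), the class $\mathcal H^{\rm poly}$ then satisfies (4) with

$$\lambda=WR_{\max}L\big(1+\kappa/(1-r)\big).$$

For the classes of Section 5 there is a shortcut. A feature is affine in $v_{-i}$, and changing $v_{-i}$ moves it by at most $Kr^i$. Here $K=2\kappa/(1-r)$ under (B1), and $K=2$ in Proposition 7(d). Hence $\lambda=WR_{\max}K/\operatorname{diam}(D_v)$ is admissible.

**Theorem 9.** *Let the data satisfy (2), and let $\mathcal H$ be a uniformly bounded class satisfying (4). Put*

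$$\tau=\Big\lceil\frac{\log m}{\log(1/\zeta)}\Big\rceil,\qquad \Gamma=\frac{(1+\lambda)\big(L_{IO}M_\xi+\operatorname{diam}(D_v)\big)}{(1-\zeta)^2}.$$

*If $m\ge\max(2,\tau)$ and $\delta\in(0,1)$, then with probability at least $1-\delta$,*

$$\sup_{H\in\mathcal H}|R(H)-\hat R_m(H)|\le4L_\ell\,\mathcal R_{\lfloor m/\tau\rfloor}(\mathcal H)+CL_\ell\Gamma\sqrt{\frac{\tau+\log(1/\delta)}m}.$$

See Appendix F. Inserting Proposition 5 gives the following.

**Corollary 10.** *For $\mathcal H^{\rm poly}$, the bound of Theorem 9 is at most*

$$C'\big(1+C_{\max}+WR_{\max}^{3/2}\big)\Big(P\sqrt{\frac{\log m}m}+\sqrt{\frac{\log(1/\delta)}m}\Big),$$

*where*

- *$P=\psi_s(N_{\lfloor m/\tau\rfloor})$ under (B1)–(B3);*
- *$P=1$ for the PTR class of Proposition 7(c);*
- *$P=\sqrt n$ for the RRR class of Proposition 8.*

*The constant $C'$ depends only on $L_\ell$, $D_v$, the constants in (2), and respectively on $(r,q,\kappa,L)$, on $r$, or on $\alpha_{\min}$.*

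Without (B4), and for $s<\frac12$, the rate is $(\log m/m)^s$. Its exponent cannot be improved, even for independent data.

**Proposition 11.** *Fix $q$, $r$ and $\nu$ with $s<\frac12$. There are a class $\mathcal F$ satisfying (B1)–(B3) and i.i.d. data such that, for the absolute loss and all large $m$,*

$$\mathbb E\sup_{f\in\mathcal F}|R(f)-\hat R_m(f)|\ge c_{r,q}\,m^{-s}.$$

See Appendix B.

## 7. Discussion

The worst-case complexity of contractive quantum reservoirs is governed by the ratio between the forgetting rate $\log(1/r)$ and the logarithm of the encoding dimension. Parameters matter only when forgetting is slow, and even then their exponent is below $\frac12$. Contraction in a Hilbert norm doubles the gain.

The results have limits. The gain over parameter counting requires $\kappa$ and $1/(1-r)$ to be moderate, which is why the noiseless XY class and the RRR class were treated separately. At $s=\frac12$, our upper and lower bounds differ by a logarithm. We do not claim that the exponent $s_0$ or the blocking factor $\log m$ is optimal. As in CAM, expectation values are assumed to be known exactly.

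## References

- B. Balle and M. Mohri. Generalization bounds for weighted automata. arXiv:1610.07883, 2016.
- M. Baumann, J. Stein and C. Linnhoff-Popien. The fundamental memory ceiling of noisy quantum reservoirs. arXiv:2610.26228, 2026.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- J. Chen and H. I. Nurdin. Learning nonlinear input–output maps with dissipative quantum systems. *Quantum Inf. Process.* 18:198, 2019.
- J. Chen, H. I. Nurdin and N. Yamamoto. Temporal information processing on noisy quantum computers. *Phys. Rev. Applied* 14:024065, 2020.
- N. M. Chmielewski, N. Amini and J. Mikael. Quantum reservoir computing and risk bounds. arXiv:2501.08640, 2025.
- K. Fujii and K. Nakajima. Harnessing disordered-ensemble quantum dynamics for machine learning. *Phys. Rev. Applied* 8:024030, 2017.
- L. Gonon, L. Grigoryeva and J.-P. Ortega. Risk bounds for reservoir computing. *J. Mach. Learn. Res.* 21, 2020. arXiv:1910.13886.
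- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- D. Rácz et al. A finite-sample generalization bound for stable LPV systems. arXiv:2405.10054, 2024.
- S. Senge. LAIF: Autoresearch for the rest of us. arXiv:2612.01141, 2026.
- S. A. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Dokl. Akad. Nauk SSSR* 148, 1963.
- N. Srebro and A. Shraibman. Rank, trace-norm and max-norm. *COLT*, 2005.
- J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.

## Appendix A. Proof of Theorem 2

The finite maximal inequality, Dudley's bound and the bounded differences inequality are used as in Boucheron et al. (2013).

**Lemma A.1.** *Let $E_1,E_2$ be linear spaces of real functions, of dimensions at most $Q_1,Q_2$. Let $\mathcal G$ consist of all functions $\langle\alpha(\cdot),\beta(\cdot)\rangle$, where $\alpha$ and $\beta$ take values in the unit ball of some finite-dimensional Euclidean space, and $\langle\gamma,\alpha(\cdot)\rangle\in E_1$ and $\langle\gamma,\beta(\cdot)\rangle\in E_2$ for every vector $\gamma$. Then*

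$$\mathcal R_k(\mathcal G)\le8\sqrt{(Q_1+Q_2)/k}.$$

*Proof.* Fix a sample and regard $E_1,E_2$ as subspaces of $\mathbb R^k$, normed by $\|x\|_4=(k^{-1}\sum_jx_j^4)^{1/4}$. Let $Z$ be the norm of the bilinear form $\Psi(x,y)=k^{-1}\sum_j\varepsilon_jx_jy_j$ on $E_1\times E_2$.

The two unit balls have $\frac14$-nets of sizes at most $9^{Q_1}$ and $9^{Q_2}$. By bilinearity, $Z\le\max\Psi(x,y)+Z/2$, where the maximum runs over the nets. For $x,y$ in the unit balls, $\sum_jx_j^2y_j^2\le k$ by Cauchy–Schwarz. The finite maximal inequality gives

$$\mathbb EZ\le2\sqrt{2\log9\,(Q_1+Q_2)/k}.$$

Now take $\alpha,\beta$ as in the statement and a standard Gaussian vector $\gamma$. Put $x_j=\langle\gamma,\alpha(\mathbf v^j)\rangle$ and $y_j=\langle\gamma,\beta(\mathbf v^j)\rangle$. Then $\mathbb E_\gamma x_jy_j=\langle\alpha(\mathbf v^j),\beta(\mathbf v^j)\rangle$, and both $\mathbb E_\gamma\|x\|_4^4$ and $\mathbb E_\gamma\|y\|_4^4$ are at most $3$. Hence

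$$\Big|\frac1k\sum_j\varepsilon_j\langle\alpha(\mathbf v^j),\beta(\mathbf v^j)\rangle\Big|=|\mathbb E_\gamma\Psi(x,y)|\le Z\,\mathbb E_\gamma\big[\|x\|_4\|y\|_4\big]\le\sqrt3\,Z.$$

The right side does not depend on $\alpha,\beta$, and $2\sqrt{6\log9}<8$. ∎

Taking scalar $\beta$ and $\alpha\equiv1$, we see that the functions bounded by $a$ in a space of dimension at most $Q$ satisfy

$$\mathcal R_k\le12\,a\sqrt{Q/k}.\tag{5}$$

**Lemma A.2.** *If every $f\in\mathcal F$ is within uniform distance $\delta$ of a member of a class $\mathcal K$, then*

$$\mathcal R_k(\mathcal F)\le\mathcal R_k(\mathcal K)+C\big(1+\delta\sqrt{N_k}\big)/\sqrt k.$$

*Proof.* This is immediate if $N_k=k$. Otherwise (B4) holds and $N:=N_k=d\log(\Lambda d)$.

Fix a sample and give $\mathbb R^k$ the norm $(k^{-1}\sum_jx_j^2)^{1/2}$. Let $\Pi$ be the nearest-point projection onto the closed convex hull of $\mathcal K\cup(-\mathcal K)$. The vectors $\Pi f$ contribute at most $\mathcal R_k(\mathcal K)$. Since the hull contains $0$ and $|f|\le1$, the residuals $f-\Pi f$ have norm at most

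$$\delta'=\min\{1,\max(\delta,N^{-1/2})\}.$$

For a projection onto a closed convex set, $\mathrm{id}-\Pi$ is 1-Lipschitz. The residuals therefore inherit the covering bound (B4). Applied to the residuals, their negatives and $0$, Dudley's bound limits their contribution to

$$\frac C{\sqrt k}\int_0^{\delta'}\sqrt{d\log(\Lambda/\epsilon)}\,d\epsilon\le C\delta'\sqrt{\frac{d\,(1+\log(\Lambda/\delta'))}k}.$$

Finally, $1/\delta'\le\sqrt N\le d\sqrt\Lambda$, so $d\log(\Lambda/\delta')\le\frac32N$. Also $d\le N$ and $\delta'\sqrt N\le1+\delta\sqrt N$. ∎

**Proof of the theorem.** Telescoping $T_{[t]}(\mathbf v)\pi$ gives

$$f=\operatorname{tr}[O\pi]+\sum_{t\ge1}g_t,\qquad g_t(\mathbf v)=\operatorname{tr}\big[O\,T_{[t-1]}(\mathbf v)\,b_{v_{-t+1}}\big],\qquad |g_t|\le\kappa r^{t-1}.\tag{6}$$

Let $\mathcal G_t$ be the class of all $g_t$ arising from $\mathcal F$. We claim that

$$\mathcal R_k(\mathcal G_t)\le12\,\kappa r^{t-1}\sqrt{q^{\lceil t/\nu\rceil}/k}.\tag{7}$$

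For a finite set $J$ of lags, let $E_J$ be the span of the products $\prod_{i\in J}\phi_{a_i}(v_{-i})$. This space has dimension at most $q^{|J|}$ and does not depend on $(T,O)$. Like $T_v$, the matrix $b_v=T_v\pi-\operatorname{tr}[T_v\pi]\pi$ is a linear combination of the $\phi_a(v)$. Thus $g_t\in E_{\{0,\dots,t-1\}}$, and (5) proves (7) for $\nu=1$.

For $\nu=2$, work in the Euclidean space $(\mathcal B_0,\|\cdot\|_T)$. Since $|\operatorname{tr}[OX]|\le\|X\|_1\le\|X\|_T$, there is a vector $o$ of norm at most $1$ with $\operatorname{tr}[OX]=\langle o,X\rangle_T$. Put $h=\lfloor t/2\rfloor$ and, taking adjoints in this space,

$$\alpha(\mathbf v)=T_{[h]}(\mathbf v)^*o,\qquad \beta(\mathbf v)=T_{v_{-h}}\cdots T_{v_{-t+2}}\,b_{v_{-t+1}}.$$

Then $g_t=\langle\alpha,\beta\rangle_T$, with $\|\alpha\|_T\le r^h$ and $\|\beta\|_T\le\kappa r^{t-h-1}$. Linear functionals of $\alpha$ lie in $E_{\{0,\dots,h-1\}}$, and those of $\beta$ lie in $E_{\{h,\dots,t-1\}}$. Lemma A.1 with $Q_1+Q_2\le2q^{\lceil t/2\rceil}$ proves (7).

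Let $\mathcal K$ consist of the sums (6) restricted to those $t$ with $q^{\lceil t/\nu\rceil}\le N_k$. The constant term contributes at most $k^{-1/2}$ to $\mathcal R_k(\mathcal K)$, and (7) bounds the other terms. The approximation error is at most $\delta=\kappa\sum r^{t-1}$, summed over the remaining $t$. Lemma A.2 now gives the first inequality of the theorem.

Since $r^\nu=q^{-s}$, the series in that inequality is at most

$$\nu\sqrt q\sum_{j\ge0}q^{-sj}\sqrt{\min(q^j,N_k)}\le\nu\sqrt q\,\Big(\sum_{j:\,q^j\le N_k}q^{(1/2-s)j}+\frac{N_k^{1/2-s}}{1-q^{-s}}\Big).$$

This gives the second inequality.

Under the alternative hypothesis for $\nu=1$, take $\pi=H^T(\dots,v_*,v_*)$. Then $g_t$ is the difference of the values of $f$ at two histories sharing their last $t-1$ entries. Hence (6) still holds, and the case $\nu=1$ used nothing else from (B1). ∎

## Appendix B. Proofs of Theorem 3 and Proposition 11

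### B.1 The reservoirs

Let $D_v$ be the probability simplex in $\mathbb R^q$, with its vertices labelled by the symbols $a\in\mathbb Z_q$. Fix $j\ge1$ and put $Q=q^j$. For channels $S_a$ and a state $\sigma$ to be chosen, set

$$T_vX=\sum_av_a\big(rS_aX+(1-r)\operatorname{tr}[X]\sigma\big).$$

Then (B3) holds. Writing $S_v=\sum_av_aS_a$, we have

$$H^T(\mathbf v)=(1-r)\sum_{t\ge0}r^tS_{[t]}(\mathbf v)\sigma.$$

For a history of symbols, let $y\in\mathbb Z_q^j$ be the last $j$ symbols and let $x$ be the $j$ symbols before them, both in chronological order. Put

$$A=(1-r)r^{\nu j}=(1-r)Q^{-s}.$$

For every $c:\mathbb Z_q^j\to\{\pm1\}$ and every permutation $\varpi$ of $\mathbb Z_q^j$, we construct a feature that on such histories equals

$$f=A\,c(y)\quad(\nu=1),\qquad f=A\,c(y)\,\mathbf 1\{y=\varpi(x)\}\quad(\nu=2).\tag{8}$$

Its values at other histories are averages of these, so $|f|\le A$ everywhere.

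**The case $\nu=1$.** Take a register whose basis contains the words of length less than $j$ and three further states $+$, $-$ and $\bot$. The channel $S_a$ measures in this basis and then acts as follows. A word $w$ becomes $wa$ if $|wa|<j$, and becomes the sign $c(wa)$ if $|wa|=j$. Every other basis state becomes $\bot$.

Let $\sigma$ be the empty word and let $O=|+\rangle\langle+|-|-\rangle\langle-|$. Only the term $t=j$ contributes, which gives (8). In the trace norm, (B1) and (B2) hold with $\kappa=2$ and $L=\sqrt q$.

**The case $\nu=2$.** Take one qubit for each pair $(i,z)\in\{0,\dots,2j\}\times\mathbb Z_q^j$, and call $i$ its layer. With $e_i$ the unit vectors of $\mathbb Z_q^j$, define bijections

$$P_{i,a}(z)=\begin{cases}z+ae_i,&1\le i<j,\\ \varpi(z+ae_j),&i=j,\\ z-ae_{i-j},&j<i\le2j.\end{cases}$$

The channel $S_a$ performs three operations in order:

1. It moves each qubit $(i-1,z)$ to $(i,P_{i,a}(z))$, and each qubit $(2j,z)$ to $(0,z)$.
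2. It completely depolarises layer $0$.
3. It applies $\sigma_X$ to every qubit $(j,z)$ with $c(z)=-1$.

Let $\sigma=(I+\sigma_Z^{(0,0)})/2^n$ and $O=\sigma_Z^{(2j,0)}$. Each $S_a$ is a mixture of unitary channels. Hence (B1) and (B2) hold for $\|\cdot\|_\chi$ and $\pi=I/2^n$, with $\|b_v\|_\chi=1-r$ and $L=\sqrt q$. Likewise $L_R=\sqrt q$ is admissible.

The operator $\sigma_Z^{(0,0)}$ advances one layer per step and is annihilated at step $2j+1$. So only the term $t=2j$ contributes to $f$. After reading $x$, the operator sits at $(j,\varpi(x))$ with sign $c(\varpi(x))$. After reading $y$, it sits at $(2j,\varpi(x)-y)$. This proves (8).

### B.2 Proof of Theorem 3

A single qubit that is reset to $|0\rangle$ at every step gives the feature $f\equiv1$, whose complexity is at least $1/\sqrt{2k}$. This settles the cases $s\ge\frac12$ and $sN_k<q$.

Otherwise, choose $j\ge1$ maximal with $Q=q^j\le sN_k$. Let $\mathcal F$ consist of the $2^Q$ features (8) with $\varpi=\mathrm{id}$.

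**Parametrisation.** For $\epsilon\ge A$, one ball covers $\mathcal F$. For $\epsilon<A\le Q^{-s}$, it suffices to show that $2^Q\le(\Lambda Q^s)^d$. This is clear if $Q\le d$. If $Q>d$, then

$$d\log(\Lambda Q^s)\ge sd\log(\Lambda d)\ge sN_k\ge Q.$$

Thus (B4) holds. The $2^Q$ maps can also be labelled by a $\frac12$-separated subset of the unit ball of $\mathbb R^Q$. Two states are at Schatten-2 distance at most $\sqrt2$, so this labelling has $L_\Theta\le2\sqrt2$ and $D_\Theta\le2$.

**The input process.** Independently at each time, draw a uniform word in $\mathbb Z_q^j$, and independently mark the time with probability $1/(4j)$. If the latest marked time $t'\le t$ satisfies $t-t'<6j$, let $V_t$ be letter number $(t-t')\bmod j$ of the word drawn at $t'$. Otherwise let $V_t$ be the symbol $0$.

This rule depends on finitely many innovations, each with finitely many values. It extends to a Lipschitz map into the simplex, so (2) holds.

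With probability at least $\frac12(1-e^{-1})>\frac14$, no time in $(-2j,0]$ is marked and some time in $(-6j,-2j]$ is marked. On this event $x=y$, and $y$ is uniform. By (8), we may therefore write $f=A\sum_zc(z)\mathbf 1_{\mathcal E_z}$, where the events $\mathcal E_z$ are disjoint, do not depend on $c$, and have probability at least $1/(4Q)$.

**The lower bound.** Take independent copies $\mathbf V^1,\dots,\mathbf V^k$ of the input and put $U_z=\sum_i\varepsilon_i\mathbf 1_{\mathcal E_z}(\mathbf V^i)$. Then

$$\mu:=\mathbb EU_z^2\ge\frac k{4Q}\ge\frac14,\qquad \mathbb EU_z^4\le\mu+3\mu^2\le7\mu^2.$$

Hölder's inequality gives $\mathbb E|U_z|\ge(\mathbb EU_z^2)^{3/2}(\mathbb EU_z^4)^{-1/2}\ge\sqrt{\mu/7}$. Optimising over $c$, the averaged complexity equals

$$\frac Ak\sum_z\mathbb E|U_z|\ge A\sqrt{\frac Q{28k}}=\frac{(1-r)\,Q^{1/2-s}}{\sqrt{28k}}.$$

Since $Q>sN_k/q$, the theorem follows. ∎

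### B.3 Proof of Proposition 11

Let $\mathcal F$ contain the features (8) for all $j$, $c$ and $\varpi$. Let the $V_t$ be uniform symbols and the $Y_t$ uniform signs, all independent. Since $|f-Y|=1-Yf$, every $f\in\mathcal F$ has risk $1$.

Choose $j$ minimal with $Q=q^j\ge4m$. At least $m-2j$ sample times $t$ have windows $x_t,y_t$ that contain no padding. Call such a time *good* if $x_t\ne x_{t'}$ and $y_t\ne y_{t'}$ for every other such time $t'$. Windows at distinct positions coincide with probability $1/Q$, even when they overlap. Hence each of these times is good with probability at least $1-2m/Q\ge\frac12$.

Set $\varpi(x_t)=y_t$ and $c(y_t)=Y_t$ at the good times, and complete $\varpi$ and $c$ by a fixed rule. For the resulting $f$, each good time contributes $A/m$ to $R(f)-\hat R_m(f)$. Given the inputs, the remaining labels are independent of $f$, so the other times contribute zero in expectation. The expected supremum is therefore at least $A(m-2j)/(2m)$. Finally, $A\ge(1-r)(4qm)^{-s}$ and $j=O(\log m)$. ∎

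## Appendix C. Proof of Theorem 4

Write $p=p_v$, $s=s_0$ and $\epsilon=(1-r)/9$, and put

$$Q=\big(4+36L\operatorname{diam}(D_v)/(1-r)\big)^p.$$

Then $Q^s=\sqrt{2/(1+r)}$ and $ps\le\frac14$.

By the volume bound for nets, there are maps $\Pi_l:D_v\to D_v$, for $l\ge0$, that take at most $Q2^{lp}/2$ values and satisfy $L\|v-\Pi_lv\|_2\le\epsilon2^{-l}$. Put

$$\Delta_0(v)=T_{\Pi_0v},\qquad \Delta_l(v)=T_{\Pi_lv}-T_{\Pi_{l-1}v}\quad(l\ge1),$$

and define $\beta_l(v)$ from $b_v$ in the same way. By (B1) and (B2):

- $T_v=\sum_l\Delta_l(v)$ on $\mathcal B_0$, and $b_v=\sum_l\beta_l(v)$.
- The operator norm of $\Delta_l(v)$ is at most $r_l$, where $r_0=r$ and $r_l=3\epsilon2^{-l}$ for $l\ge1$.
- $\|\beta_l(v)\|_T\le\kappa_l$, where $\kappa_0=\kappa$ and $\kappa_l=r_l$ for $l\ge1$.

As functions of $v$, both $\Delta_l$ and $\beta_l$ are linear combinations of at most $q_l=Q2^{lp}$ fixed indicator functions. Since $3\epsilon\sum_{l\ge1}2^{-3l/4}\le(1-r)/2$, we have

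$$\varrho:=\sum_lr_lq_l^s\le Q^s\,\frac{1+r}2=\sqrt{\frac{1+r}2},\qquad \sum_l\kappa_lq_l^s\le\sqrt2\,(1+\kappa).$$

Insert these expansions in (6). Apart from its constant term, $f$ becomes an absolutely convergent sum indexed by the finite nonempty sequences $\mathbf l=(l_1,\dots,l_t)$. The term with index $\mathbf l$ is bounded by $a_{\mathbf l}=r_{l_1}\cdots r_{l_{t-1}}\kappa_{l_t}$. It lies in a fixed space of dimension at most $q_{\mathbf l}=q_{l_1}\cdots q_{l_t}$. Moreover,

$$\Sigma:=\sum_{\mathbf l}a_{\mathbf l}q_{\mathbf l}^s\le\frac{\sqrt2\,(1+\kappa)}{1-\varrho}\le\frac{6(1+\kappa)}{1-r}.$$

Let $\mathcal K$ retain the constant term and the terms with $q_{\mathbf l}\le N_k$. By (5),

$$\mathcal R_k(\mathcal K)\le\big(1+12\,\Sigma N_k^{1/2-s}\big)/\sqrt k.$$

The discarded terms sum to at most $\Sigma N_k^{-s}$ in absolute value. Lemma A.2 completes the proof. ∎

## Appendix D. Proof of Proposition 7

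Write $T_v=\mathsf A+u\mathsf B$, where $\mathsf A$ and $\mathsf B$ are obtained by replacing $\sigma_v$ with $I/2$ and $\sigma_Z/2$. For $\pi=I/2^n$ we have $\mathsf A\pi=\pi$, so $b_v=u\mathsf B\pi$.

The matrices $X\otimes I/2$ and $X'\otimes\sigma_Z/2$ are orthogonal, with norms $\|X\|_\chi$ and $\|X'\|_\chi$. The noise multiplies every non-identity Pauli string by a factor in $[0,\eta]$. Hence, for $X\in\mathcal B_0$ and Hermitian $X'$,

$$\|\mathsf AX+\mathsf BX'\|_\chi^2\le\eta^2\big(\|X\|_\chi^2+\|X'\|_\chi^2\big).\tag{9}$$

**(a)** The Hamiltonian commutes with $\sum_i\sigma_Z^{(i)}$, and $\sigma_v^{\otimes(n+1)}$ is a function of this sum. So $\sigma_v^{\otimes n}$ is a fixed point of $T_v$. The matrix $X=\sigma_v^{\otimes n}-\pi$ then satisfies $X=T_vX+u\mathsf B\pi$. By (9), $(1-r)\|X\|_\chi\le|u|$. Since $\|X\|_\chi^2=(1+u^2)^n-1$, the claim follows on taking $|u|=\bar u$.

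**(b)** There are $d=\binom{n+1}2+1$ parameters $\theta=(J,\gamma)$, and $\|\mathsf H-\mathsf H'\|_\infty\le(n+1)^2\|\theta-\theta'\|_\infty$. For every state $\rho$,

$$\|(T_v-T'_v)\rho\|_1\le2\|U-U'\|_\infty\le2\|\mathsf H-\mathsf H'\|_\infty.$$

By (1) and $\sum_{t\ge0}2^{-\lfloor t/t_{\rm mix}\rfloor}=2t_{\rm mix}$, features are $4(n+1)^2t_{\rm mix}$-Lipschitz in $\theta$. Dividing the cube into small cubes gives (B4) with $\Lambda=en\big(1+4(n+1)^2\Delta t_{\rm mix}\big)$. Apply Lemma A.2 with $\mathcal K=\{0\}$ and $\delta=1$.

**(c)** Taking $X'=uX$ in (9) gives the contraction. For $t\ge1$, let $w$ range over the $2^{t-1}$ words of length $t-1$ in $\mathsf A$ and $\mathsf B$. Grouping the words by their leftmost letter and using (9), induction on $t$ gives

$$\Big\|\sum_wz_w\,w\mathsf B\pi\Big\|_\chi\le\eta^t\|z\|_2\qquad\text{for every real vector } z.$$

In (6) we have

$$g_t(\mathbf v)=\sum_w\Phi_w(\mathbf v)\operatorname{tr}[O\,w\mathsf B\pi],\qquad \Phi(\mathbf v)=u_{-t+1}\bigotimes_{i=0}^{t-2}(1,u_{-i}).$$

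Therefore $|\sum_j\varepsilon_jg_t(\mathbf v^j)|\le\eta^t\|\sum_j\varepsilon_j\Phi(\mathbf v^j)\|_2$, for all $n$, $U$ and $O$. Since $\|\Phi\|_2\le(1+\bar u^2)^{t/2}$, we get $\mathcal R_k(\mathcal G_t)\le r^t/\sqrt k$. Sum over $t\ge1$ and add $k^{-1/2}$ for the constant term.

**(d)** We use Theorem 1(i) of Baumann et al. (2026), with one input qubit. Consider a register in which each step reinitialises that qubit in an input-dependent state, applies a unitary, and then applies $\mathcal D_\eta$ to every qubit. Their theorem provides $\vartheta(\eta)>0$, independent of the size and the unitary, such that the echo states of two histories sharing their last $t$ entries differ by at most $2e^{-\vartheta t}$ in trace norm.

Tracing out the input qubit gives our echo state and does not increase this distance. The last assertion of Theorem 2 then applies with $q=2$, $\kappa=2$ and $r=e^{-\vartheta}$. ∎

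## Appendix E. Proof of Proposition 8

Since $v\le\frac12$ and $r_0\ge r_1$, the map $S_v$ contracts $\mathcal B_0$ in the Schatten-2 norm by a factor of at most $(r_0+r_1)/2<\frac12$.

Let $O_{i,t}(\mathbf v)=S_{[t]}(\mathbf v)^*\sigma_Z^{(i)}$, where the adjoint is taken for the trace pairing. These matrices have operator norm at most $1$ and do not depend on $(\alpha,\sigma)$. The features are

$$f(\mathbf v)=\sum_{t\ge0}\alpha(1-\alpha)^t\operatorname{tr}[O_{i,t}(\mathbf v)\sigma].$$

With $M_{i,t}=\sum_j\varepsilon_jO_{i,t}(\mathbf v^j)$, it follows that

$$\sup_f\Big|\sum_j\varepsilon_jf(\mathbf v^j)\Big|\le\sup_{i,t}\|M_{i,t}\|_\infty\le\max_{i,\ t\le n+1}\|M_{i,t}\|_\infty+\sum_{t\ge n+1}\max_i\|M_{i,t+1}-M_{i,t}\|_\infty.$$

Furthermore,

$$\|O_{i,t+1}-O_{i,t}\|_\infty=\sup_\rho\big|\operatorname{tr}\big[\sigma_Z^{(i)}S_{[t]}(S_{v_{-t}}\rho-\rho)\big]\big|\le2^{(n+1)/2-t}.$$

These bounds sum to at most $1$ over $t\ge n+1$.

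For Hermitian matrices $A_1,\dots,A_k$ of size $p$ and norm at most $a$, Tropp (2015, Theorem 4.1.1) gives $\mathbb E\|\sum_j\varepsilon_jA_j\|_\infty\le a\sqrt{2k\log(2p)}$. Each maximum above is the norm of such a sum of block diagonal matrices, with $p\le n(n+2)2^n$. Thus $\log(2p)\le5n/2$, and the expected supremum is at most $2\sqrt{5nk}$. ∎

## Appendix F. Proof of Theorem 9

By (4), $\mathcal H$ is a set of continuous functions on a compact metrisable space. It is therefore separable, and the suprema below are measurable.

**Padding.** At time $-m+i$, the padded and true histories share their last $i$ entries. By (4), replacing the padded histories by the true ones changes $\hat R_m(H)$ by at most $L_\ell\Gamma/m$.

**Truncation.** Suppose that both components of the innovation at time $t-i$ are moved by at most $h_i$, for each $i\ge0$. By (2) and (4), the loss at time $t$ changes by at most

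$$L_\ell L_{IO}(1+\lambda)\sum_{i\ge0}(i+1)\zeta^ih_i.\tag{10}$$

Let $\ell_t(H)$ be the loss at time $t$ after all innovations at times $\le t-\tau$ have been set to zero. We have $\zeta^\tau\le1/m$ and

$$\sum_{i\ge\tau}(i+1)\zeta^i\le\frac{(\tau+1)\zeta^\tau}{(1-\zeta)^2}.$$

So this substitution changes both the risk and the empirical risk by at most $L_\ell\Gamma(\tau+1)/m$. It remains to bound

$$F=\sup_H\Big|\frac1m\sum_{t=-m+1}^0\ell_t(H)-\mathbb E\,\ell_0(H)\Big|.$$

**Expectation.** Put $k=\lfloor m/\tau\rfloor\ge m/(2\tau)$. Each residue class of times modulo $\tau$ contains $k$ or $k+1$ terms, and these terms are i.i.d. Averaging over an omitted sample point shows that $\mathcal R_{k+1}\le\mathcal R_k$.

Write $\ell_t(H)=(\ell_t(H)-\ell_t(0))+\ell_t(0)$, where $0$ is the zero functional. Within a residue class, symmetrisation and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) bound the expected uniform deviation of the first part by $4L_\ell\mathcal R_k(\mathcal H)$. By (2), the second part stays within $L_\ell\Gamma$ of a constant, so its expected deviation is at most $L_\ell\Gamma/\sqrt k$. Averaging over the residue classes gives

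$$\mathbb EF\le4L_\ell\mathcal R_k(\mathcal H)+L_\ell\Gamma\sqrt{2\tau/m}.$$

**Concentration.** The variable $F$ depends on $m+\tau-1\le2m$ independent innovations. By (10), changing one of them moves $F$ by at most $2L_\ell\Gamma/m$. The bounded differences inequality gives, with probability at least $1-\delta$,

$$F\le\mathbb EF+2L_\ell\Gamma\sqrt{\log(1/\delta)/m}.$$

Adding the padding and truncation errors, and using $1\le\tau\le m$, proves the theorem. ∎
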